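# Optimized Data Pre-Processing with a Suppressed Protected Attribute: A Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized pre-processing for discrimination prevention is a convex problem when the model trained on the transformed data may use the protected attribute. We determine what happens when it may not. The biconvex formulation proposed for this case by Calmon et al. (2017) is complete for the existential theory of the reals, already with two groups. Convexity can nevertheless be recovered by charging for the information that the transformed features carry about the attribute. The Kullback–Leibler (KL) utility loss, plus $\kappa$ times this mutual information, plus $\rho$ times the discrimination of the retrained model, is convex in the transformation whenever $\rho^2\le\kappa$. This threshold is exact. Beyond it the problem is NP-hard to approximate, and the best additive error achievable in polynomial time vanishes quadratically as the threshold is approached. We also find the exact threshold for every piecewise smooth $f$-divergence.

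## 1 Introduction

A decision maker is often subject to two requirements at once. Outcomes should be comparable across protected groups, and the decision rule should not take group membership as an input. Pre-processing can help with both: a trusted party transforms the records, removes the protected attribute, and passes on the rest. However, fair training labels need not produce a fair model. In Section 4.2, the labels are independent of the group, yet the model that fits their conditional probabilities exactly accepts the two groups at rates $3/4$ and $1/4$.

Most pre-processing methods avoid optimizing the discrimination of the retrained model. Some constrain only the labels (Kamiran and Calders, 2012; Xiong et al., 2023). Others remove group information from the features (Zemel et al., 2013; Feldman et al., 2015). Khodadadian et al. (2021) obtain a convex problem for a classifier that is fixed in advance. Pirhadi et al. (2024) enforce conditional independence through a non-convex program, which they treat by alternating methods. Sohn et al. (2026) do penalize the unfairness of the retrained model under distortion budgets, and they use neural networks for the resulting bilevel problem. The hardness result of Woodworth et al. (2017) concerns restricted hypothesis classes, whereas the models here are unrestricted and the distribution is known.

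Our starting point is the framework of Calmon et al. (2017), which minimizes utility loss under constraints on discrimination and individual distortion. For models that cannot see the protected attribute, they add a Markov condition and obtain the *suppressed optimization formulation* (SOF). They observe that it is biconvex and suggest two heuristics. We ask when the discrimination of such a model can be optimized efficiently. To our knowledge, neither the complexity of the SOF nor a convexity result for the retrained model has been established.

We give three answers.

1. **The SOF is intractable.** Its feasibility is $\exists\mathbb R$-complete, and a feasible instance may have no rational solution. It is also NP-hard to achieve less distortion than one gets by replacing all labels with coin flips (Propositions 4 and 5).
2. **Charging for proxies restores convexity.** With KL utility, weight $\kappa$ on the information in the features about the attribute, and weight $\rho$ on discrimination, the problem is convex for $\rho^2\le\kappa$. This holds for every data distribution, distortion function and number of groups (Proposition 1).
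3. **No efficient method goes further unless P = NP.** For each piecewise smooth $f$-divergence we give a threshold that separates convexity from NP-hardness of approximation. For KL utility and $\rho^2=(1+\tau)\kappa$ with $0<\tau\le1$, the best polynomial-time additive error is of order $\tau^2$ (Propositions 2 and 3).

The convexity proof lets the curvature of entropy absorb a bilinear term. This idea is classical for mean-field models at high temperature (Ellis, 1985), and Rioux et al. (2024) use a related one for entropic Gromov–Wasserstein problems. Our contribution is to identify this structure in pre-processing and to show that the constant it gives is a computational threshold.

## 2 General Formulation

We are given a distribution $p_{D,X,Y}$ on a finite set $\mathcal D\times\mathcal X\times\{0,1\}$, where $D$ is the protected attribute, $X$ the features and $Y$ the label. Elements of $\mathcal X$ are called *cells*. We seek a randomized mapping $W=p_{\hat X,\hat Y|D,X,Y}$ with values in $\mathcal X\times\{0,1\}$. Inputs are explicit tables of rational numbers, and logarithms are natural.

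### 2.1 Distortion and Discrimination Control

The distortion function $\delta$ takes values in $[0,\infty]$ and vanishes on the diagonal. An infinite value forbids a change. Given finite budgets $c_{d,x,y}$, a positive target distribution $p_{Y_T}$ and tolerances $\epsilon_{y,d}\ge0$, Calmon et al. (2017) require

$$\mathbb E\big[\delta((x,y),(\hat X,\hat Y))\mid D=d,X=x,Y=y\big]\le c_{d,x,y}\quad\forall\,d,x,y,\tag{1}$$

$$J\big(p_{\hat Y|D}(y|d),p_{Y_T}(y)\big)\le\epsilon_{y,d}\quad\forall\,d,y,\tag{2}$$

where $J(p,q)=|p/q-1|$. These constraints define a polytope $\mathcal W$ of mappings.

### 2.2 Suppressing the Protected Attribute

As in that work, we set aside model error. The *blind model* therefore draws its output $\tilde Y$ from $p_{\hat Y|\hat X}$, so that

$$p_{\tilde Y|D}(y|d)=\sum_{z\in\mathcal X}p_{\hat Y|\hat X}(y|z)\,p_{\hat X|D}(z|d).\tag{3}$$

Both factors depend on $W$. The SOF makes (3) equal to $p_{\hat Y|D}$ by restricting $\mathcal W$ to mappings of the form

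$$W=p_{\hat Y|\hat X}\;p_{\hat X|D,X,Y}.\tag{4}$$

One can instead measure directly how much the blind model violates (2):

$$\Gamma(W)\triangleq\sum_{d,y}p_D(d)\,p_{Y_T}(y)\Big(J\big(p_{\tilde Y|D}(y|d),p_{Y_T}(y)\big)-\epsilon_{y,d}\Big)_+ .\tag{5}$$

With zero tolerances, $\Gamma=\|p_{D,\tilde Y}-p_Dp_{Y_T}\|_1$.

Every SOF-feasible mapping has $\Gamma=0$. Conversely, suppose that $\delta$ does not depend on the output label and that $W\in\mathcal W$ has $\Gamma=0$. Redrawing $\hat Y$ from $p_{\hat Y|\hat X}$ then gives an SOF-feasible mapping with the same $p_{\hat X,\hat Y}$ and $p_{D,\hat X}$.

### 2.3 Optimization Formulation

Utility loss is an $f$-divergence $D_f(q\|p)=\sum p\,f(q/p)$, with the usual conventions at zeros. We assume that $f$ is convex on $(0,\infty)$ and twice continuously differentiable outside a finite set. Taking the infimum outside that set, define

$$\omega_f\triangleq\inf_{t>0}\;t f''(t).$$

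This is the largest $\omega$ for which $f(t)-\omega t\log t$ is convex. *KL utility* means $f(t)=t\log t$, for which $\omega_f=1$.

The *leakage* $I(D;\hat X)$ measures how well the transformed features serve as a proxy for $D$. For rational weights $\kappa,\rho\ge0$, we study

$$\min_{W\in\mathcal W}\;F(W)\triangleq D_f\big(p_{\hat X,\hat Y}\,\|\,p_{X,Y}\big)+\kappa\,I(D;\hat X)+\rho\,\Gamma(W).\tag{6}$$

The case $\kappa=\rho=0$ is the convex program of Calmon et al. (2017).

## 3 Theoretical Properties

### 3.1 Convexity

We describe each cell $z$ by its mass, group composition and label balance:

$$m_z=p_{\hat X}(z),\qquad s_z=p_{D|\hat X}(\cdot|z),\qquad u_z=2p_{\hat Y|\hat X}(1|z)-1.$$

The triple $(m_z,m_zs_z,m_zu_z)$ is linear in $W$. Hence $\sum_zm_z\Psi(s_z,u_z)$ is convex in $W$ whenever $\Psi$ is convex and continuous, because each term is a perspective function (Boyd and Vandenberghe, 2004, §3.2.6). Empty cells contribute zero.

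**Lemma 1.** *Let $\omega\ge0$, and let $\psi$ be continuous on $[-1,1]$ with $\psi(u)-\omega u^2/2$ convex. If $\rho^2\le\omega\kappa$, then*

$$\sum_zm_z\psi(u_z)+\kappa I(D;\hat X)+\rho\,\Gamma(W)$$

*is convex in $W$.*

*Proof.* By the preceding observation it suffices to treat $\psi(u)=\omega u^2/2$.

For $e\ge0$ we have $(|a|-e)_+=\max_{|\Lambda|\le1}(\Lambda a-|\Lambda|e)$. Apply this to each term of (5), and substitute

$$p_{D,\tilde Y}(d,y)=\tfrac12\sum_zm_zs_z(d)\big(1+(2y-1)u_z\big).$$

Since $\sum_zm_zs_z=p_D$, we obtain

$$\Gamma(W)=\max_{\Lambda\in[-1,1]^{\mathcal D\times\{0,1\}}}\Big\{b(\Lambda)+\sum_zm_zu_z\langle\lambda,s_z\rangle\Big\}.$$

Here $\lambda_d=(\Lambda_{d,1}-\Lambda_{d,0})/2\in[-1,1]$, and $b(\Lambda)$ does not depend on $W$.

Also $I(D;\hat X)=H(D)-\sum_zm_zH(s_z)$, where $H$ is entropy. A maximum of convex functions is convex, so it remains to prove convexity of

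$$\Psi(s,u)=\tfrac\omega2u^2-\kappa H(s)+\rho\,u\langle\lambda,s\rangle .$$

At an interior point, its second derivative in a direction $(\sigma,v)$ with $\sum_d\sigma_d=0$ is

$$\omega v^2+\kappa\sum_d\frac{\sigma_d^2}{s_d}+2\rho v\langle\lambda,\sigma\rangle\;\ge\;\omega v^2+\kappa\|\sigma\|_1^2-2\rho|v|\,\|\sigma\|_1\;\ge\;0 .$$

The first inequality uses Cauchy–Schwarz and $\|\lambda\|_\infty\le1$. The second uses $\rho^2\le\omega\kappa$. Continuity covers the boundary. ∎

The utility loss supplies the curvature that the lemma needs. Let

$$\varphi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)} .$$

Then $\varphi''(u)\ge1+u^2$ and $u^2/2\le\varphi(u)\le u^2/2+u^4$. Let $\mathcal W_0\subseteq\mathcal W$ be the polytope on which $p_{\hat X,\hat Y}$ vanishes wherever $p_{X,Y}$ does. On $\mathcal W_0$,

$$D_{\mathsf{KL}}\big(p_{\hat X,\hat Y}\|p_{X,Y}\big)=\sum_zm_z\varphi(u_z)+\sum_zm_z\log m_z+(\text{an affine function of }W).\tag{7}$$

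This leads to the following proposition.

**Proposition 1.** *If $\rho^2\le\omega_f\kappa$, then (6) is a convex optimization problem. For KL utility and $\rho^2\le\kappa$, whenever the optimum is finite, a mapping in $\mathcal W$ within $\eta$ of the optimum can be found in time polynomial in the input size and $\log(1/\eta)$.*

*Proof.* If $\omega_f=0$, then $\rho=0$ and both remaining terms are convex.

If $\omega_f>0$, then $f(t)/t\to\infty$, so $F=\infty$ outside $\mathcal W_0$. On $\mathcal W_0$, the function $D_f-\omega_fD_{\mathsf{KL}}$ is convex. Now use (7) and Lemma 1 with $\psi=\omega_f\varphi$.

For the algorithm, linear programming gives the affine hull of $\mathcal W_0$ and a relatively interior ball of polynomial bit size. On $\mathcal W_0$, the function $F$ has a bound of polynomial bit size and can be evaluated to any number of bits in polynomial time. Its truncated epigraph is therefore a centered convex body with a weak membership oracle. Weak linear optimization over such a body takes polynomial time (Grötschel et al., 1988, §4.3). Moving the output slightly toward the center restores exact feasibility. ∎

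The proposition gives a guarantee relative to the SOF. Suppose that some SOF-feasible mapping has KL loss at most $\mu>0$ and leakage at most $\iota>0$. Take $\kappa=\rho^2=\mu/\iota$; the convexity argument allows real weights. That mapping has $F\le2\mu$. A minimizer of the convex problem (6) therefore satisfies (1) and (2) exactly, and has

$$D_{\mathsf{KL}}\le2\mu,\qquad I(D;\hat X)\le2\iota,\qquad\Gamma\le2\sqrt{\mu\iota}.$$

### 3.2 Sharpness of the Threshold

A non-convex problem may still have an efficient algorithm. The next proposition rules this out for every pair of weights not covered by Proposition 1. Appendix A contains the proof.

**Proposition 2.** *Fix $f,\kappa,\rho$ with $\rho^2>\omega_f\kappa$. There is a constant $\eta>0$ such that estimating the optimum of (6) within additive error $\eta$ is NP-hard. This holds with two groups of equal size, a uniform target and zero tolerances. For KL utility, it holds even if the original labels are independent of $D$ and may not be changed.*

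In particular, when leakage is free ($\kappa=0$), every positive weight on the blind model's discrimination makes the problem hard. For KL utility we can also determine how fast the difficulty grows past the threshold.

**Proposition 3.** *Use KL utility, fix $\kappa>0$, and fix $\rho$ with $\rho^2=(1+\tau)\kappa$ and $0<\tau\le1$. A mapping within $\tau^2$ of the optimum of (6) can be found in polynomial time. Estimating the optimum within $a_\kappa\tau^2$ is NP-hard, where $a_\kappa>0$ depends only on $\kappa$.*

*Proof.* Let $h(u)=-\frac1{12}(3\tau-u^2)_+^2$. This function is continuously differentiable and takes values in $[-\frac34\tau^2,0]$.

For $u^2<3\tau$ we have $h''(u)=\tau-u^2$, so $(\varphi+h)''\ge1+\tau$. For $u^2>3\tau$ we have $(\varphi+h)''=\varphi''\ge1+3\tau$. Lemma 1 therefore applies with $\psi=\varphi+h$ and $\omega=1+\tau$.

By (7), the function $F+\sum_zm_zh(u_z)$ is convex. It lies between $F-\frac34\tau^2$ and $F$. Minimizing it to accuracy $\tau^2/4$, as in Proposition 1, proves the first claim. The second is proved in Appendix A. ∎

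### 3.3 Complexity of the Suppressed Formulation

We now return to the SOF. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Proposition 4.** *Fix a rational $\epsilon\in[0,1)$. Deciding whether (1), (2) and (4) have a common solution is $\exists\mathbb R$-complete, even with two groups of equal size, a uniform target and all tolerances equal to $\epsilon$. Some feasible instances have no rational solution.*

Thus SOF feasibility is not in NP unless $\mathrm{NP}=\exists\mathbb R$, whatever utility measure is used. The proof, in Appendix B, encodes a whole system of polynomial equations in the difference between the two groups' outcome rates.

Relaxing the distortion budgets does not remove the difficulty.

**Proposition 5.** *Let $\delta$ be $\{0,1\}$-valued, the target uniform and the tolerances zero. Let $c^*$ be the least common budget for which the SOF is feasible. Then $c^*\le1/2$, and it is NP-hard to distinguish $c^*=0$ from $c^*=1/2$.*

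*Proof.* Keeping $X$ and replacing $Y$ by a fair coin gives $c^*\le1/2$.

We reduce from monotone 3-SAT, in which every clause has only positive or only negative literals. This problem is NP-complete (Garey and Johnson, 1979, problem LO2).

Create a cell for each variable, a cell for each clause, and an extra cell $*$. Give $*$ half of the mass, give every pair $(x,y)$ positive mass, and let $D$ be independent of $(X,Y)$. Label changes within a variable cell or within $*$ are free. For a clause $C$ and a variable $i\in C$, the change $(C,0)\to(i,1)$ is free if $C$ is positive, and $(C,0)\to(i,0)$ is free if $C$ is negative. Every other change costs 1. Write $g_z=p_{\hat Y|\hat X}(1|z)$.

Given a satisfying assignment, let $g_i$ be the value of variable $i$ and let $g_C=1$. Send $(C,0)$ to a variable that satisfies $C$, and leave all other features unchanged. Choose $g_*$ to make the common outcome rate $1/2$. This shows $c^*=0$.

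Conversely, suppose that all expected distortions are below $1/2$. The constraint for $(C,1)$ forces $g_C>1/2$. The pair $(C,0)$ must use some cell where its free outcome has probability above $1/2$. That cell cannot be $C$, so it is a variable of $C$. Rounding the $g_i$ therefore satisfies every clause. ∎

## 4 Applications

### 4.1 Choice of Utility Measure

Propositions 1 and 2 classify the usual utility measures. In the table, $q=p_{\hat X,\hat Y}$ and $p=p_{X,Y}$. Problem (6) is NP-hard to approximate for all weights outside the last column.

| Utility loss | $tf''(t)$ | Weights for which (6) is always convex |
|---|---|---|
| $D_{\mathsf{KL}}(q\Vert p)$ | $1$ | $\rho^2\le\kappa$ |
| $D_{\mathsf{KL}}(q\Vert p)+D_{\mathsf{KL}}(p\Vert q)$ | $1+1/t$ | $\rho^2\le\kappa$ |
| $D_{\mathsf{KL}}(p\Vert q)$ | $1/t$ | $\rho=0$ |
| $\chi^2(q\Vert p)$ | $2t$ | $\rho=0$ |
| $\ell_1$ distance | $0$ | $\rho=0$ |

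Calmon et al. (2017) use the third measure for the COMPAS data and the fifth for the Adult data. All five give convex problems when $D$ is retained. Once $D$ is suppressed, even the order of the arguments in the KL divergence affects worst-case tractability.

### 4.2 A Four-Cell Dataset

We call the pair (group, label) the *kind* of a record. Put mass $1/4$ of kind $(1,1)$ in one cell and mass $1/4$ of kind $(0,0)$ in another. Two further cells $a,b$ each hold mass $1/8$ of kind $(1,0)$ and mass $1/8$ of kind $(0,1)$. The labels are independent of the group, but the blind model has rates $3/4$ and $1/4$.

**Specific Form of Optimization.** Records may move freely between $a$ and $b$, and no other change is allowed. We use KL utility, $\kappa=1$, a uniform target and zero tolerances. Then $\Gamma=\frac12-m_au_a^2-m_bu_b^2$, and

$$F=\text{const}+\sum_{z\in\{a,b\}}m_z\Big[\log(4m_z)+2\varphi(u_z)-\rho u_z^2\Big].$$

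**Results.** For $\rho\le1$, the optimum leaves the distribution unchanged. For $\rho>1$, there are two optimal distributions. They have $m_a=m_b=1/4$ and $u_a=-u_b=\pm x$, where $x>0$ solves $x=\tanh(\rho x)$. Discrimination falls to $(1-x^2)/2$ because the mapping sorts the groups into different cells.

The SOF is the limiting case $x=1$. Since labels cannot change, (4) forces each cell to hold a single label. In both feasible solutions, $\hat X$ then reveals $D$ completely.

Past the threshold, the optimizer thus builds a proxy for the suppressed attribute, and must choose which cells stand for which group. Appendix A shows that coordinating many such choices is a maximum cut problem.

## 5 Conclusions

Suppressing the protected attribute through a Markov condition turns optimized pre-processing from a convex problem into an $\exists\mathbb R$-complete one. Penalizing the blind model's discrimination directly gives a convex problem when $\rho^2\le\omega_f\kappa$, and an NP-hard one otherwise. The penalty trades discrimination against the other criteria and need not make it zero. Our hardness results are worst-case, and our guarantees concern models that reproduce $p_{\hat Y|\hat X}$. Thresholded classifiers, structured distortion functions and an empirical evaluation of (6) remain to be studied.

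## Appendix A. Proof of Proposition 2 and of Hardness in Proposition 3

Let $G=(V,E)$ be a cubic graph with maximum cut size $\operatorname{mc}(G)$. Put $N=|V|+|E|$, so that $|E|=3N/5$. There is an absolute constant $\gamma>0$ such that estimating $\operatorname{mc}(G)$ within $\gamma N$ is NP-hard (Berman and Karpinski, 1999).

We need the following lemma. It is a variant of the equality between the vertex and edge bipartization numbers of cubic graphs (Choi et al., 1989).

**Lemma 2.** *Over all orientations of $G$, with in-degrees $k_v$, the maximum of $\sum_vk_v^2$ is $|E|+2\operatorname{mc}(G)$.*

*Proof.* Let $b$ count the sources and sinks. For $0\le k\le3$ we have $k^2=3k-2+2\cdot\mathbf 1[k\in\{0,3\}]$, so $\sum_vk_v^2=3|E|-2|V|+2b$. It suffices to show that the minimum of $|V|-b$ is $|E|-\operatorname{mc}(G)$.

Given an orientation, place the sources on the left and the sinks on the right. Insert each remaining vertex on a side containing at most one of its already placed neighbors. At most $|V|-b$ edges are uncut.

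Conversely, orient the edges of a maximum cut from left to right, and the others arbitrarily. Each uncut edge prevents at most one vertex from being a source on the left or a sink on the right. ∎

*Proof of Proposition 2.* Choose a rational $t>0$ near which $f$ is twice continuously differentiable and such that $\omega\triangleq tf''(t)$ satisfies $\omega\kappa<\rho^2$. For KL utility, take $t=1$. Let $\theta<\min\{1/24,1/(2t)\}$ be a positive rational constant, to be fixed later. We use unnormalized masses with total $Z$.

**Step 1: the instance.** There is an *active* cell for each $z\in V\cup E$, with original mass $1/(2t)$ on each label. We will arrange that the feasible contents of the active cells are exactly those obtained as follows.

- Start with mass 1 in each active cell. Kinds $(1,1)$ and $(0,0)$ have equal mass, as do kinds $(1,0)$ and $(0,1)$.
- Each edge sends a total mass of at most $\theta$ of kind $(1,0)$ to its endpoints.
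- Each vertex sends a total mass of at most $3\theta$ of each of the kinds $(1,1)$ and $(0,0)$ to its incident edges.

There are also three frozen cells. The first has mass $N$ of kind $(1,1)$. The second has mass $N$ of kind $(0,0)$. The third has mass $w$ of each of the other two kinds. All changes not listed below are forbidden.

*Case $t=1$.* Give each active cell mass $1/4$ of each kind, and put $w=N$. A label-preserving move between an incident vertex and edge costs 1. The budget is $4\theta$ for kind $(1,0)$ at an edge, $12\theta$ for kinds $(1,1)$ and $(0,0)$ at a vertex, and zero otherwise. The labels are uniform, independent of $D$, and never change. Hence (2) holds automatically, and the feasible contents are as described.

*Case $t\ne1$.* Give each active cell $z$ a twin $z'$. Cell $z$ starts with mass $1/(2t)$ of each of the kinds $(1,0)$ and $(0,1)$. Cell $z'$ starts with mass $1/2-\theta$ of each of these kinds. With $v,e$ ranging over incident vertices and edges, allow these changes:

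| Change | Cost |
|---|---|
| $(z,y)\to(z',1-y)$ | 1 |
| $(e,0)\to(v,0)$ | 0 |
| $(z',y)\to(z,1-y)$ | 0 |
| $(v',y)\to(e,1-y)$ | 1 |

The budget is $1-2t\theta$ at active cells and $3\theta/(1/2-\theta)$ at twins. Put $w=N(\frac32+\frac1{2t}-3\theta)$.

Labels in group 1 can only increase, and labels in group 0 can only decrease. By the choice of $w$, each group reaches rate $1/2$ exactly when it changes as many labels as possible. Thus (2) forces all original records to leave the twins. It also forces all but $\theta$ of each original kind in an active cell to move to its twin. The remaining freedom is exactly the one described above. The final contents of the twins are fixed and are balanced in both group and label.

In both cases the groups have equal mass, and $N/Z$ does not depend on $G$.

**Step 2: the objective.** For the final contents of a cell, let $m$ be the total mass, and define

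$$\beta=\operatorname{mass}(1,1)-\operatorname{mass}(0,0),\qquad\xi=\operatorname{mass}(1,0)-\operatorname{mass}(0,1).$$

The group imbalance is $S=\beta+\xi$, and the label imbalance is $U=\beta-\xi$.

Both $D$ and $\tilde Y$ are uniform, so

$$\Gamma=\big|\mathbb E[(2D-1)(2\tilde Y-1)]\big|=\frac1Z\Big|\sum_z\frac{S_zU_z}{m_z}\Big|.$$

The inactive cells contribute $2N$ to this sum, and the active cells contribute at least $-N$. The absolute value can therefore be dropped. It follows that $ZF=NC_0+\sum_{z\in V\cup E}T_z$, where $C_0$ depends on neither $G$ nor $W$, and

$$T=\frac{f(t(m+U))+f(t(m-U))}{2t}+\kappa m\,\varphi\Big(\frac Sm\Big)+\rho\frac{SU}m.\tag{8}$$

In every active cell, $m-1$, $S$ and $U$ are $O(\theta)$. Taylor expansion gives, uniformly in $G$ and $W$,

$$T=\frac{f(t)}t+f'(t)(m-1)+\frac\omega2(m-1)^2+\frac12Q+o(\theta^2),\tag{9}$$

where $Q=\omega U^2+\kappa S^2+2\rho SU$. The linear terms cancel in the sum, since the active cells have total mass $N$. Completing the square,

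$$Q=A(\beta-\nu\xi)^2-B\xi^2,\tag{10}$$

where

$$A=\omega+\kappa+2\rho>0,\qquad\nu=\frac{\omega-\kappa}A\in[-1,1],\qquad B=\frac{4(\rho^2-\omega\kappa)}A>0 .$$

**Step 3: the optimum.** The sum $\sum_z\xi_z^2$ over active cells is convex in the flows of kind $(1,0)$. It therefore has a maximizer in which each edge sends either nothing or all of $\theta$ to one endpoint. Sending increases the sum, because $\xi_v\ge0$ at vertices. Lemma 2 gives

$$\max\sum_z\xi_z^2=2\theta^2\big(|E|+\operatorname{mc}(G)\big).\tag{11}$$

This maximum can be attained with $m_z=1$ and $\beta_z=\nu\xi_z$ in every active cell. Whenever $e$ sends $\theta$ to $v$, let $v$ send back $\theta(1-\nu)/2$ of kind $(1,1)$ and $\theta(1+\nu)/2$ of kind $(0,0)$. These flows respect the budgets.

Combining (9)–(11),

$$\frac ZN\min F=C_1-B\theta^2\,\frac{\operatorname{mc}(G)}N+r,\qquad r=o(\theta^2),\tag{12}$$

where $C_1$ does not depend on $G$. Fix $\theta$ so small that $|r|\le\gamma B\theta^2/2$ for all $G$.

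An estimate of $\min F$ within $\eta=\gamma B\theta^2N/(4Z)$ then determines $\operatorname{mc}(G)$ within $3\gamma N/4$. The remaining slack allows $C_1$ and $B$ to be replaced by fixed rational approximations. ∎

*Proof of hardness in Proposition 3.* Here $t=\omega=1$, $Z=5N$, and $B=4\kappa\tau/(1+\kappa+2\rho)=\Theta_\kappa(\tau)$. We bound $r$ in (12) explicitly. Equation (8) becomes

$$T=m\log m+m\varphi(U/m)+\kappa m\varphi(S/m)+\rho SU/m .$$

We have $\sum_zm_z\log m_z\ge\sum_z(m_z-1)=0$ and $m_z\ge1-6\theta$. Using $\varphi(u)\ge u^2/2$, (10) and (11), every feasible mapping satisfies

$$\sum_zT_z\ge\sum_z\frac{Q_z}{2m_z}\ge-\frac{B\theta^2(|E|+\operatorname{mc}(G))}{1-6\theta}.$$

The mapping of Step 3 has $m_z=1$ and $|S_z|,|U_z|\le6\theta$. Since $\varphi(u)\le u^2/2+u^4$, it satisfies

$$\sum_zT_z\le-B\theta^2(|E|+\operatorname{mc}(G))+N(1+\kappa)(6\theta)^4 .$$

Hence $|r|\le10B\theta^3+(1+\kappa)(6\theta)^4$. We can therefore ensure $|r|\le\gamma B\theta^2/2$ with a rational $\theta$ satisfying $\theta^2=\Theta_\kappa(B)$. The resulting gap is $\eta=\Omega_\kappa(\tau^2)$. ∎

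## Appendix B. Proof of Proposition 4

The problem ETR-INV asks whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). We write $x_i=1$ as $x_ix_i=1$.

Call a function on a box *simple* if it is a rational linear combination of terms

$$1,\qquad v_i,\qquad\frac1{v_i-\alpha},\qquad\frac{v_k}{v_i-\alpha}\quad(k\ne i),$$

where each $\alpha$ is rational and lies outside the range of $v_i$. Allowing $k=i$ gives the same class. The class is preserved by rational affine rescaling of the individual variables.

**Lemma 3.** *From an ETR-INV system one can construct in polynomial time a simple function $P(x,y)\ge0$, with all variables in $[1/2,2]$, that vanishes exactly when $x$ solves the system and $y_i=1/x_i$ for all $i$.*

*Proof.* For scalars $x,y$ and $a\ne0$, direct expansion gives

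$$\Phi_a(x,y)\triangleq\frac{(xy-1)^2}{(x+a)(y+1/a)}=xy-1-\frac xa-ay+\frac{x/a+1}{ay+1}+\frac{ay+1}{x/a+1}.$$

The product $xy$ cancels in $R\triangleq\Phi_1-\Phi_{-4}$, so $R$ is simple on $[1/2,2]^2$. On this square $\Phi_{-4}\le0$ and $\Phi_1\ge(xy-1)^2/9$. Thus $R\ge0$, with equality exactly when $xy=1$, and

$$(x-1/y)^2\le4(xy-1)^2\le36R(x,y).$$

For an equation $x_i+x_j=x_k$, put $L=x_i+x_j-x_k$ and $L'=1/y_i+1/y_j-1/y_k$. The product $LL'$ is simple. Let $\Sigma=R(x_i,y_i)+R(x_j,y_j)+R(x_k,y_k)$. Cauchy–Schwarz gives $(L-L')^2\le108\Sigma$, so

$$LL'+54\Sigma\;\ge\;\tfrac12L^2-\tfrac12(L-L')^2+54\Sigma\;\ge\;\tfrac12L^2 .$$

Let $P$ be the sum of $R(x_i,y_i)$ over the variables, $R(x_i,x_j)$ over the product equations, and $LL'+54\Sigma$ over the addition equations. Each summand is nonnegative, and they vanish simultaneously exactly at the stated points. ∎

The lemma also shows that deciding whether a sum of linear ratios attains a value at most zero on a box is $\exists\mathbb R$-complete. For NP-hardness of sums of linear ratios over polytopes, see Matsui (1996).

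*Proof of Proposition 4.* Write $g_z=p_{\hat Y|\hat X}(1|z)$. The SOF constraints are polynomial in $g$ and $p_{\hat X|D,X,Y}$, with an infinite distortion requiring a product to vanish. This proves membership in $\exists\mathbb R$. For hardness we encode the function $P$ of Lemma 3.

**Step 1: rewriting $P$.** List its variables as $v_1,\dots,v_n$, and substitute $g_i=(v_i+2i)/(2n+3)$. The ranges of the $g_i$ are disjoint subintervals of $(0,1)$. Add the constants $g_0=0$ and $g_{n+1}=1$.

Using $1=(g_i-g_0)-(g_i-g_{n+1})$ and $g_k=(g_i-g_0)-(g_i-g_k)$ in the numerators, write

$$P=\sum_{i=0}^{n+1}a_ig_i+\sum_jw_j\frac{g_{i_j}-g_{k_j}}{\ell_j(g_{i_j})}.\tag{13}$$

Here $w_j\ne0$ and $i_j\ne k_j$. Each $\ell_j$ is affine and is scaled to be at least 1 on the range of $g_{i_j}$. Since the ranges are disjoint, the sign $\sigma_j\triangleq-\operatorname{sign}\big(w_j(g_{i_j}-g_{k_j})\big)$ is constant.

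**Step 2: distortion constraints.** Create cells $0,\dots,n+1$, a cell $*$ with range $[0,1]$, and a cell $z_j$ for each ratio in (13). All changes not listed below are forbidden.

Consider one of the cells $0,\dots,n+1,*$, with range $[l,r]$. A label change within it costs 1. The budget is $r$ for original label 0 and $1-l$ for original label 1. Its records stay in the cell, and (1) says exactly that $g\in[l,r]$ there.

No change is allowed for $(z_j,1)$, which forces $g_{z_j}=1$. For $(z_j,0)$ and $\hat y\in\{0,1\}$, set

$$\delta\big((z_j,0),(i_j,\hat y)\big)=M+\sigma_j\ell_j(\hat y),\qquad\delta\big((z_j,0),(k_j,\hat y)\big)=M,$$

with budget $M+\sigma_j$. The constant $M$ is large enough to make these numbers nonnegative.

Such a record cannot stay at $z_j$, because its label would change. It goes to $i_j$ with some probability $\pi_j$, and otherwise to $k_j$. Since $\ell_j$ is affine, (1) reads $\sigma_j(\pi_j\ell_j(g_{i_j})-1)\le0$. Equivalently,

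$$w_j\pi_j(g_{i_j}-g_{k_j})\ge w_j\frac{g_{i_j}-g_{k_j}}{\ell_j(g_{i_j})}.\tag{14}$$

Equality holds at the admissible value $\pi_j=1/\ell_j(g_{i_j})$.

**Step 3: the distribution.** We first build a *core* population. To place weight $w$ on a pair $(x,y)$ means to give it mass $|w|$, in group 1 if $w>0$ and in group 0 otherwise.

Place weight $w_j$ on $(z_j,0)$, and weight $a_i-\sum_{j:k_j=i}w_j$ on $(i,0)$. Add unit mass in both groups to every pair $(i,y)$ and $(z_j,1)$, so that their constraints concern records of positive probability. Finally, add mass at cell 0 until both groups have the same total $T$.

Let $r_d$ be the rate of $\hat Y=1$ in group $d$ of the core. A record starting at $(z_j,0)$ has rate $g_{k_j}+\pi_j(g_{i_j}-g_{k_j})$. By (13) and (14),

$$T(r_1-r_0)=\sum_ia_ig_i+\sum_jw_j\pi_j(g_{i_j}-g_{k_j})\ge P\ge0 .\tag{15}$$

In the final distribution each group has probability $1/2$. A fraction $(1-\epsilon)/2$ of each group follows the core. Another fraction $(1-\epsilon)/2$ lies at $*$, split evenly between the labels. The remaining fraction $\epsilon$ lies at cell $n+1$ for group 1 and at cell 0 for group 0. Hence

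$$p_{\hat Y|D}(1|1)=\epsilon+\tfrac{1-\epsilon}2(r_1+g_*),\qquad p_{\hat Y|D}(1|0)=\tfrac{1-\epsilon}2(r_0+g_*).$$

Constraint (2) requires both rates to lie in $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$. This forces $r_1+g_*\le1\le r_0+g_*$, so $P=0$ by (15).

Conversely, at a zero of $P$ take $\pi_j=1/\ell_j(g_{i_j})$ in both groups. Then $r_1=r_0$, and $g_*=1-r_0$ satisfies (2). The SOF is therefore feasible exactly when the ETR-INV system is solvable, and the construction takes polynomial time.

For the last claim, apply the reduction to $x_1+x_1=x_2$, $x_1x_2=1$. Its only solution has $x_1=1/\sqrt2$, so every feasible mapping has an irrational entry. ∎
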